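# How Many Skills Make a Benchmark Hard to Rig? Tight Bounds for Low-Dimensional Leaderboards

Claude

*Autonomous unpublished manuscript*

## Abstract

Gordienko et al. (2026) measure the robustness of a leaderboard by the fewest datasets a developer has to train on to reach first place. Under mean win rate and pairwise majority, this number is NP-hard to compute on arbitrary score matrices. Observed score matrices, however, are largely explained by a few latent skills. We determine how far the hardness extends to benchmarks with $d$ skills. Under both rules, robustness is computable in polynomial time for $d\le2$ and NP-hard for $d=3$. Our main result is a tight lower bound for pairwise majority. For every fixed $d\ge3$ and $\varepsilon>0$, no polynomial-time algorithm estimates the robustness of a benchmark with $m$ datasets within additive error $m^{1/2-1/(2d-2)-\varepsilon}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The linear programming relaxation attains the exponent $1/2-1/(2d-2)$, and we construct benchmarks showing unconditionally that it does no better. The optimal exponent is thus $1/4$ for three skills, $1/3$ for four and $1/2$ without a bound on the dimension.

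## 1 Introduction

A place at the top of a leaderboard is valuable, and training on benchmark data is a direct way to obtain it. Gordienko et al. (2026) model this practice as bribery in an election whose voters are datasets. They call the smallest number of datasets that brings a target model to first place its *instance-level robustness*. For the arithmetic mean and the median they give simple formulas. For mean win rate and pairwise majority they give integer programs, which are NP-hard in general.

Two questions about this hardness remain. First, the reductions behind it use unstructured rankings, while real benchmarks are highly structured. In the study of Ruan et al. (2024), three principal components explain about 97% of the variance in scores. Second, hardness of exact computation leaves open whether robustness can be estimated to within a few datasets. **We ask how many latent skills a benchmark needs before rigging becomes hard, and by how many datasets an efficient algorithm must then miss the optimum.**

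| Skills | Exact robustness, both rules | Optimal exponent of the additive error, pairwise majority |
|---|---|---|
| $d\le2$ | polynomial time | no error |
| $d=3$ | NP-hard | $1/4$ |
| fixed $d\ge3$ | NP-hard | $\alpha_d:=\frac12-\frac1{2d-2}$ |
| unrestricted | NP-hard (known) | $1/2$ |

*Table 1: How hard is rigging with $d$ skills? Exponents refer to the number $m$ of datasets, ignore logarithmic factors and are optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Contributions.** Our results are summarized in Table 1.

1. We show that three skills suffice for NP-hardness under mean win rate and pairwise majority, even when all datasets have the same cost. With two skills both problems are tractable (Theorem 4.1).

2. We prove that robustness under pairwise majority is hard to estimate within $m^{\alpha_d-\varepsilon}$. The same construction gives the integer program of Gordienko et al. an additive integrality gap of $m^{\alpha_d}/\operatorname{polylog}m$ (Theorem 4.3).

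3. We match these bounds with an algorithm that uses $O(m^{\alpha_d}\sqrt{\log m})$ more datasets than necessary and needs only the score matrix (Theorem 4.4).

## 2 Related Work

**Bribery and structured elections.** Shift bribery was introduced by Elkind et al. (2009), and Bredereck et al. (2016) study its parameterized complexity. For Borda count, Faliszewski et al. (2021) prove NP-hardness under uniform all-or-nothing prices and give an approximation scheme. Up to the treatment of ties, robustness under pairwise majority is the *replacement score* of Elkind et al. (2012), whose reduction from vertex cover shows that it is NP-hard. Hillebrand et al. (2026) prove a related result for the margin of victory. We know of no earlier approximation threshold for this score, with or without a bound on the dimension. Many bribery problems become easy on one-dimensional domains (Brandt et al., 2015; Elkind et al., 2020), and our algorithm for two skills belongs to that line of work.

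**Latent skills in benchmarks.** Burnell et al. (2023) and Ruan et al. (2024) describe language model scores with three factors. Zeng and Papailiopoulos (2026) find an effective rank of two, while Wang (2026) reports effective dimensions of roughly three to five among competitive models. These estimates lie on both sides of our threshold.

**Discrepancy and tomography.** The exponent $\alpha_d$ is that of the discrepancy of halfspaces in $\mathbb R^{d-1}$ (Alexander, 1990; Matoušek, 1995). The closest hardness result is due to Charikar et al. (2011). They amplify an NP-hard problem into a discrepancy gap, also for set systems with bounded shatter function. We follow their strategy of amplification. Their set systems are abstract, whereas ours must consist of halfspaces, constrained from one side only and all by the same majority threshold.

We borrow several further ideas. Our starting problem is a variant of discrete tomography in three directions (Gardner et al., 1999). We isolate local errors by finite differences, as in Chazelle et al. (1995), and recover information from approximate halfspace counts, as in Muthukrishnan and Nikolov (2012). Our use of random selection together with Maurey's sampling argument (Pisier, 1981) is inspired by Talagrand (1998) and Rudelson and Vershynin (2008). The upper bound adds a repair step to standard rounding tools (Lovász et al., 1986; Matoušek et al., 1993).

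## 3 Formalizing Low-Dimensional Benchmarks

### 3.1 Benchmark-Specific Training

We use the framework of Gordienko et al. (2026). There are $m$ datasets, $n$ models, a target model $A_1$ and default scores $\phi^0(A,D)$. Training on a set $S$ of datasets moves $A_1$ to the top of each dataset in $S$ and changes nothing else. For a competitor $A$, let
$$L(A):=\{D:\phi^0(A,D)>\phi^0(A_1,D)\}.$$

**Pairwise majority.** The set $S$ is *successful* if it makes $A_1$ a weak Condorcet winner, that is, if
$$|L(A)\setminus S|\le\lfloor m/2\rfloor\qquad\text{for all }A\ne A_1.\tag{1}$$
The robustness $k_{\rm maj}$ is the minimum size of a successful set. This is the integer program in Theorem 4.8 of Gordienko et al. We write $k^*_{\rm maj}$ for the value of its linear relaxation, in which each dataset is trained on to an extent in $[0,1]$.

**Mean win rate.** For this rule we assume strict rankings before and after training, so that it agrees with Borda count. Let $\rho_D$ be the number of models above $A_1$ on $D$, and let $\operatorname{lead}(A)$ be the default Borda score of $A$ minus that of $A_1$. Then $S$ is successful if
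$$\sum_{D\in S}\rho_D+|S\cap L(A)|\ge\operatorname{lead}(A)\qquad\text{for all }A\ne A_1,\tag{2}$$
and $k_{\rm win}$ is the minimum size of such a set.

### 3.2 Skill Dimension

**Definition 3.1.** A benchmark **has $d$ skills** if there are skill vectors $u_A\in\mathbb R^d$ and loadings $v_D\in\mathbb R^d$ such that, for all $A,A',D$,
$$\phi^0(A,D)\ge\phi^0(A',D)\iff\langle u_A,v_D\rangle\ge\langle u_{A'},v_D\rangle .$$

This covers score matrices of rank at most $d$. It also covers scores $f_D(\langle u_A,v_D\rangle)$ with strictly increasing links $f_D$, as in multidimensional item response models. After a translation, $u_{A_1}=0$ and $L(A)=\{D:\langle u_A,v_D\rangle>0\}$.

Our hard instances have scores $\frac12+\gamma\langle u_A,v_D\rangle$ for a small $\gamma>0$, and they remain hard when the vectors are given. Our algorithms do not need the vectors. Throughout, $d$ is fixed, implicit constants depend only on $d$, and logarithms are binary.

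### 3.3 From Point Sets to Leaderboards

**Gadgets.** Call a finitely supported function on $\mathbb Z^2$ *balanced* if it sums to zero on every line on which $x$, $y$ or $x+y$ is constant. For a multiset $T$, let $\mathbf 1_T$ be its multiplicity function.

**Definition 3.2.** A **gadget** is a pair $(P,N)$ of finite multisets in $\mathbb Z^2$ with $|P|>|N|\ge1$. It is **solvable** if $\mathbf 1_T-\mathbf 1_N$ is balanced for some $T\subseteq P$. It is **fractionally solvable** if this holds when the elements of $P$ may be selected with weights in $[0,1]$.

**Lemma 3.3.** *Deciding whether a gadget is solvable is NP-hard, even with coordinates and multiplicities in unary. There is a gadget that is fractionally solvable but not solvable.*

All proofs are in Appendix A.

**The benchmark of a point set.** Let $d\ge3$, $e:=d-1$ and $0\le\eta\le1/4$. Identify $\mathbb R^2$ with the first two coordinates of $\mathbb R^e$, and set
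$$\omega_1=(1,0),\quad\omega_2=(0,1),\quad\omega_3=(-1,-1),\qquad w_1=(-2,1),\quad w_2=(1,-2),\quad w_3=(1,1).$$
Let $\Theta_j:=\omega_j+[-\eta,\eta]^e$ and $\Theta:=\Theta_1\cup\Theta_2\cup\Theta_3$. For $\theta\in\Theta_j$, the product $\langle\theta,w_i\rangle$ is negative if $i=j$ and positive otherwise.

Take multisets $P^*,N^*$ in $\mathbb Q^e$ with $f:=|P^*|-|N^*|\ge0$. The benchmark $\mathcal B_\eta(P^*,N^*)$ has

- a *positive* dataset with loading $(p,1)$ for each $p\in P^*$;
- a *negative* dataset with loading $-(p,1)$ for each $p\in N^*$;
- $f$ *anchors* of type $i$, with loading $(w_i,0)$, for each $i=1,2,3$.

Thus $m/2=|N^*|+2f$. Call $(\theta,t)\in\Theta\times\mathbb R$ *generic* if $\langle\theta,p\rangle\ne t$ for all points $p$. The competitors have skill vectors $(\theta,-t)$ with $(\theta,t)$ generic, and we keep one for each resulting set $L(A)$. An arrangement of $m$ hyperplanes in $\mathbb R^d$ has $O(m^d)$ cells, so these competitors can be listed in polynomial time.

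For a training set $S$, consider the signed measure $\nu_S:=\mathbf 1_{P^*\setminus S}-\mathbf 1_{N^*\setminus S}$ and define the *slack*
$$\sigma(\theta,t):=c_j-\nu_S\{p:\langle\theta,p\rangle>t\}\qquad(\theta\in\Theta_j).\tag{3}$$
Here $c_j$ counts the negative datasets in $S$ and the anchors in $S$ of type other than $j$. The next lemma shows that a cheap successful set has little slack on average.

**Lemma 3.4.** *A set $S$ is successful under pairwise majority if and only if $\sigma\ge0$ at all generic pairs. The same holds for fractional training. Moreover, let $\xi\in[-\eta,\eta]^e$ be random with mean zero, and let $W>|\langle\theta,p\rangle|$ for all $\theta\in\Theta$ and all points $p$. Every successful $S$ satisfies*
$$|S\cap N^*|\le2(|S|-f),\qquad\sum_{j=1}^3\mathbb E\int_{-W}^{W}\sigma(\omega_j+\xi,t)\,dt\le6W(|S|-f).$$

## 4 Robustness with Few Skills

### 4.1 Exact Computation

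**Theorem 4.1.** *For benchmarks with two skills, $k_{\rm win}$ and $k_{\rm maj}$ can be computed in polynomial time. For benchmarks with three skills, computing either is NP-hard.*

With two skills, the sets $L(A)$ are arcs of a circle. With three, they can be halfplanes, and the difference of two parallel halfplanes isolates a line. Hence the NP-hardness in Corollary 3.3 of Gordienko et al. extends down to three skills. For uniform costs it extends no further, unless $\mathrm P=\mathrm{NP}$.

### 4.2 Lower Bounds for Pairwise Majority

One unsolvable gadget forces the developer to train on an extra dataset. To enlarge this gap, we scatter many copies of the gadget in $\mathbb R^e$.

Fix a gadget $(P,N)$. Let $s$ be a large integer with $2(|P|+|N|)\le s$ and $\|p\|_1\le s$ for all its points. Let $M$ be an integer with $s^{18}\le M\le2^{s^{1/4}}$, and put
$$\eta:=s^{-8},\qquad R:=s^9,\qquad K:=M^{e-1}/R,\qquad\Gamma:=\sqrt K/s .$$
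For each $g\in\{0,\dots,M-1\}^e$, create a *site* $z_g:=2Rg+\zeta_g$, where the coordinates of $\zeta_g$ are uniform on $\{0,\eta,\dots,R-\eta\}$. Give the site one of three states, each with probability $1/3$:

- *plain*: it carries positive points $z_g+P$ and negative points $z_g+N$;
- *mirrored*: it carries positive points $z_g+(P\sqcup N)$ and negative points $z_g+P$;
- *empty*: it carries no points.

All random choices are independent. Let $P^*$ and $N^*$ collect the positive and negative points of all sites.

**Proposition 4.2.** *With probability $1-o(1)$ as $s\to\infty$, uniformly in the gadget and in $M$, the benchmark $\mathcal B_\eta(P^*,N^*)$ satisfies $M^e\le m\le4sM^e$ and the following.*

1. *If the gadget is solvable, then $k_{\rm maj}\le f+\Gamma$. If it is fractionally solvable, then $k^*_{\rm maj}\le f+\Gamma$.*
2. *If the gadget is not solvable, then $k_{\rm maj}>f+4\Gamma$.*

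Mirrored sites serve the first claim. A solved copy contributes to (3) only when a hyperplane splits one of its lines. This is rare, and mirroring gives these contributions random signs.

Empty sites serve the second claim. The developer can coordinate the errors of unsolved copies, and we must show that they cannot cancel. Classical discrepancy bounds concern the mean square of the error, whereas Lemma 3.4 controls only the mean of the slack. We show that a small mean would yield a description, in $o(M^e)$ bits, that separates almost all plain sites from almost all empty ones. Random states admit no such description.

**Theorem 4.3.** *Fix $d\ge3$ and consider benchmarks with $d$ skills.*

1. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no $\varepsilon>0$ for which a randomized polynomial-time algorithm estimates $k_{\rm maj}$ within additive error $m^{\alpha_d-\varepsilon}$ with probability at least $2/3$.*
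2. *Unless $\mathrm{NP}\subseteq\bigcap_{\gamma>0}\mathrm{BPTIME}(2^{\ell^\gamma})$, where $\ell$ is the input length, there is a constant $c$ for which even error $m^{\alpha_d}/(\log m)^c$ is impossible.*
3. *Unconditionally, there are benchmarks with arbitrarily large $m$ and*
$$k_{\rm maj}-k^*_{\rm maj}\ge m^{\alpha_d}/(\log m)^{24}.$$

### 4.3 A Matching Upper Bound

The pairwise lower bound in Proposition 4.9 of Gordienko et al. can miss $k_{\rm maj}$ by a constant fraction of the suite. For example, take $m/3$ datasets with each loading $w_i$ and three competitors with skill vectors $\omega_j$, where $12$ divides $m$. The bound is $m/6$, while $k_{\rm maj}=m/4$. The linear relaxation, in contrast, has the best possible error exponent.

**Theorem 4.4.** *For benchmarks with $d\ge3$ skills, one can find in polynomial time a successful set $S$ with*
$$k^*_{\rm maj}\le k_{\rm maj}\le|S|\le k^*_{\rm maj}+O\Big((k^*_{\rm maj})^{\alpha_d}\sqrt{\log m}+\log m\Big).$$
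*For arbitrary benchmarks, the same holds with error $O\big(\sqrt{k^*_{\rm maj}\log n}+\log n\big)$.*

Since $\alpha_d\to1/2$, Theorem 4.3 also settles the unrestricted exponent.

**Corollary 4.5.** *For every $\varepsilon>0$, estimating $k_{\rm maj}$ within $m^{1/2-\varepsilon}$ in polynomial time is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even when $n$ is polynomial in $m$.*

## 5 Discussion

Three latent skills already make exact rigging hard under both ordinal rules. Under pairwise majority, each further skill raises the error that an efficient developer or auditor must accept. This error nevertheless remains a vanishing fraction of the suite, and a linear program certifies robustness essentially as accurately as any polynomial-time method can in the worst case.

Our bounds are asymptotic and involve large constants. They do not imply that suites with a few dozen tasks are hard in practice. The reduction behind Theorem 4.3 is randomized, and we prove no approximation lower bound for mean win rate.

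The construction also uses loadings of both signs. One additional skill removes this feature: for large $c$, replacing $v$ by $(v+c\mathbf 1,c)$ and $u$ by $(u,-\sum_iu_i)$ makes all loadings positive and preserves all inner products. For $d\ge4$ skills with positive loadings, the optimal exponent therefore lies between $\alpha_{d-1}$ and $\alpha_d$. Its exact value remains open.

## A Appendix: Proofs

We reduce from *Numerical Matching with Target Sums* (NMTS). Given positive integers $a_i,b_i,c_i$ for $1\le i\le r$, it asks whether the $a_i$ and the $b_i$ can be reordered so that $a_i+b_i=c_i$ for all $i$. It is NP-complete with numbers in unary (Garey and Johnson, 1979, problem SP17).

We may assume $\sum_i(a_i+b_i)=\sum_ic_i$. Let $B\ge2$ bound all the numbers, and let $Q$ consist of $r$ copies of each point of $\{1,\dots,B\}^2$. A solution is then a choice of $r$ elements of $Q$ on which $x$, $y$ and $x+y$ take the multisets of values $\{a_i\}$, $\{b_i\}$ and $\{c_i\}$.

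### A.1 Proof of Lemma 3.3

The polynomial $\sum_i(X^{c_i}-X^{a_i+b_i})$ and its derivative vanish at $1$. It therefore equals $(1-X)^2\sum_{y=0}^{2B}h_yX^y$, with integers $|h_y|\le2r(2B+1)$. Write $[x,y]$ for a unit mass at $(x,y)$, and set
$$\mu:=\sum_i[a_i,b_i]+\sum_yh_y\big([-2,y+2]-[-1,y+2]-[-2,y+3]+[-1,y+3]\big).$$
Each four-point term has zero row and column sums, and its sums along the lines $x+y=\text{const}$ have generating function $X^y(1-X)^2$. Hence $\mu$ has exactly the line sums required of an NMTS solution.

Write $\mu=\mathbf 1_N-\mathbf 1_{N'}$ with disjoint supports, and let $P:=Q\sqcup N'$. Then $|P|-|N|=rB^2-r>0$. If $T\subseteq Q$ solves NMTS, then $T\sqcup N'$ solves the gadget. Conversely, $N'$ is exactly the part of $P$ in the columns $x\in\{-2,-1\}$, and $N$ has $|N'|$ points in these columns. Every solution of the gadget thus contains $N'$, and its remaining points solve NMTS.

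For the second claim, take
$$P=\{(0,0),(2,0),(2,-1),(-1,-1),(0,-2),(1,1),(-1,2),(-2,2),(-2,1),(1,-2)\},$$
$$N=\{(-2,0),(-1,1),(0,2),(1,-2),(2,-1)\}.$$
Each of $x$, $y$ and $x+y$ takes every value in $\{-2,\dots,2\}$ twice on $P$ and once on $N$. So the weights $1/2$ form a fractional solution. An integral solution would contain exactly one of any two points of $P$ that share such a line. This is impossible, since the first five points of $P$ form an odd cycle in which consecutive points share a line. ∎

### A.2 Proof of Lemma 3.4

For generic $(\theta,t)$ with $\theta\in\Theta_j$, the corresponding set $L$ consists of the positive datasets with $\langle\theta,p\rangle>t$, the negative datasets with $\langle\theta,p\rangle<t$ and the anchors of type other than $j$. Hence
$$|L\setminus S|=\nu_S\{p:\langle\theta,p\rangle>t\}+|N^*|+2f-c_j=m/2-\sigma(\theta,t).$$
This identity is affine in the indicator vector of $S$, so it also holds for fractional training. The first claim follows from (1).

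Now choose $j$ uniformly and set $\theta=\omega_j+\xi$, so that $\mathbb E\theta=0$. Independently, let $t=-W$ with probability $1/3$, and let $t$ be uniform on $[-W,W]$ otherwise. A positive dataset lies in $L$ with probability
$$\frac13+\frac23\cdot\mathbb E\frac{W+\langle\theta,p\rangle}{2W}=\frac23 .$$
A negative dataset lies in $L$ with probability $1/3$, and an anchor with probability $2/3$. Therefore $\mathbb E|L|=m/2+2f/3$ and
$$\mathbb E\sigma=\tfrac23(|S|-f)-\tfrac13|S\cap N^*|.$$
For successful $S$ we have $\sigma\ge0$ almost surely, so
$$\mathbb E\sigma\ge\frac1{9W}\sum_j\mathbb E\int_{-W}^W\sigma(\omega_j+\xi,t)\,dt\ge0.$$
Both inequalities follow. ∎

### A.3 Proof of Theorem 4.1

We use an exchange property of (2), observed by Faliszewski et al. (2021, Lemma 9). Replacing $D\in S$ by $D'\notin S$ with $\rho_{D'}>\rho_D$ preserves success, because the first term rises by at least one and the second falls by at most one.

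**Two skills.** Datasets that lie in no $L(A)$ are never useful, so we exclude them from $S$. The others have nonzero loadings. When they are ordered by angle, every $L(A)$ is a circular arc. A cyclic order with this property can be computed from the sets alone (Booth and Lueker, 1976).

Consider a system $|S|=k$, $|S\cap L(A)|\ge r_A$ with integers $k$ and $r_A$. Cut the circle, and replace each constraint on an arc that crosses the cut by the equivalent upper bound on its complement. In terms of the prefix sums of the indicator vector of $S$, all constraints are now difference constraints with integer data. A shortest-path computation solves them over the integers. Trying every $k$ gives $k_{\rm maj}$.

For $k_{\rm win}$, first test the empty set. Then fix $k\ge1$ and let $\rho$ be the $k$-th largest value of $\rho_D$. By the exchange property, we may assume that $S$ contains all datasets with $\rho_D>\rho$ and none with $\rho_D<\rho$. The first term of (2) is then fixed. What remains is a system of the above form on the datasets with $\rho_D=\rho$.

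**Three skills, pairwise majority.** Given a gadget, consider $\mathcal B_0(P,N)$ with $e=2$. If $T$ is a solution, then $S=P\setminus T$ has size $f$ and slack zero. Conversely, suppose that a successful $S$ has size at most $f$. By Lemma 3.4 with $\xi=0$, it contains no negative dataset, and each $\sigma(\omega_j,\cdot)$ vanishes almost everywhere on $[-W,W]$. The jumps of these three functions are the line sums of $\nu_S$, so $P\setminus S$ is a solution. Lemma 3.3 now gives NP-hardness.

**Three skills, mean win rate.** Given an NMTS instance, create a *main* dataset with loading $(p,1)$ for each $p\in Q$. For each linear form $\ell\in\{x,y,x+y\}$ and each $t\in\{\frac12,\frac32,\dots,2B+\frac12\}$, create two *test* competitors with skill vectors $\pm(\ell,-t)$. They beat the target on the main datasets with $\ell(p)>t$ and with $\ell(p)<t$, respectively.

Let $r_A$ be the number of prescribed values of $\ell$ on the side of $t$ that belongs to $A$. The two numbers in each pair sum to $r$. Hence a set $S$ of $r$ main datasets solves NMTS if and only if
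$$|S\cap L(A)|\ge r_A\quad\text{for every test competitor }A.\tag{4}$$
Let $H$ be the number of pairs, and add six competitors with skill vector $(0,0,1)$. Then $n=2H+7$, and $\rho_D=H+6$ on every main dataset.

Perturb the competitors, preserving their comparisons with the target on the main datasets, so that

- no two models tie on a main dataset;
- any three competitors have linearly independent vectors;
- distinct pairs of models have nonparallel difference vectors.

If the vectors are chosen one at a time, each must avoid polynomially many planes. A sufficiently fine grid of polynomial size contains a valid choice.

We next show how to *transfer* a Borda point from any model $A'$ to any other model $A$. Let $w=u_A-u_{A'}$, and let $v$ move around the circle of directions orthogonal to $w$. Other pairs of models tie only at $O(n^2)$ critical directions. Let $\rho(v)$ be the number of models strictly above the target under loading $v$. By linear independence, $\rho(v)$ and $\rho(-v)$ each change by at most two across a critical direction. Their difference changes sign under $v\mapsto-v$, so some noncritical rational $v$ has $|\rho(v)-\rho(-v)|\le2$. Since their sum is at most $2H+6$, both are at most $H+4$.

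Add two datasets with loadings $v+\gamma w$ and $-v+\gamma w$, for a sufficiently small rational $\gamma>0$. Both rank $A$ above $A'$, and they order every other pair oppositely. Up to a common shift, $A$ gains one point, $A'$ loses one and all other scores are unchanged. Both datasets have $\rho_D\le H+5$, and they can be found in polynomial time.

Let $Z$ be one of the six extra competitors. Each transfer from $Z$ to the target lowers the sum of all leads by $n$. Make such transfers until the sum is nonpositive. Transfers between $Z$ and the other competitors preserve the sum. Use them to give each test competitor the lead $r(H+6)+r_A$ and the other five extra competitors the lead $0$. Then $\operatorname{lead}(Z)\le0$. Polynomially many transfers suffice.

If a successful set of size at most $r$ exists, then adding datasets and applying the exchange property yields one that consists of exactly $r$ main datasets. For such sets, (2) is equivalent to (4). Thus $k_{\rm win}\le r$ if and only if the NMTS instance has a solution. ∎

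### A.4 Proof of Proposition 4.2

Note that $s,R,1/\eta\le M$ and $\log M\le s^{1/4}$. Also $\eta K\ge s$, $\Gamma\to\infty$ and $\Gamma=o(M^e)$.

Each site carries at most $s$ points, and each nonempty site contributes at least one to $f$. With probability $1-o(1)$, at least half of the sites are nonempty. Then $f\ge M^e/2$ and $M^e\le4f\le m\le4|P^*|\le4sM^e$.

**Step 1: Slabs contain few sites.** We claim that, with probability $1-o(1)$,
$$\big|\{g:|\langle\theta,z_g\rangle-t|\le h\}\big|=O(hK)\qquad\text{for all }\theta\in\Theta,\ t\in\mathbb R,\ h\ge\eta.\tag{5}$$

First fix $\theta$ and $t$, and take $h=2\eta$. Some coordinate of $\theta$ has absolute value at least $1/2$. Along each of the $M^{e-1}$ grid lines in that coordinate direction, $\langle\theta,2Rg\rangle$ changes by at least $R$ per step, while $|\langle\theta,\zeta_g\rangle|=O(R)$. So only $O(1)$ sites per grid line can fall in the slab. Conditioning on the other coordinates of $\zeta_g$ shows that each does so with probability $O(\eta/R)$. The count is therefore a sum of independent indicators with mean $O(\eta K)$. As $\eta K\ge s$, Chernoff's bound shows that it is $O(\eta K)$ except with probability $2^{-s}$.

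Apply this to all $\theta$ in a grid of mesh $\eta/(4eRM)$ in $\Theta$ and all $t\in\eta\mathbb Z$ with $|t|=O(RM)$. There are $M^{O(1)}=o(2^s)$ such slabs. The sites in any slab with $h=\eta$ lie in one of them, and a wider slab is covered by $O(h/\eta)$ slabs with $h=\eta$. This proves (5).

From now on, fix sites that satisfy (5). Only the states remain random.

**Step 2: A solution gives a cheap training set.** Let $x_p\in[0,1]$, for $p\in P$, be the weights of an integral or fractional solution. Let $\nu_0:=\sum_px_p[p]-\mathbf 1_N$ be the resulting balanced measure.

At a plain site, train on the positive dataset of $p\in P$ to the extent $1-x_p$. At a mirrored site, train on it to the extent $x_p$. Train on nothing else for now. A plain site then carries the measure $\nu_0$, and a mirrored site carries
$$\sum_p(1-x_p)[p]+\mathbf 1_N-\mathbf 1_P=-\nu_0 .$$
The total mass is zero, so the total amount of training is exactly $f$. Moreover,
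$$\nu_S\{p:\langle\theta,p\rangle>t\}=\sum_g\epsilon_g\beta_g,\qquad\beta_g:=\nu_0\{p:\langle\theta,p\rangle>t-\langle\theta,z_g\rangle\},$$
where the $\epsilon_g$ are independent and uniform on $\{1,-1,0\}$, and $|\beta_g|\le s$.

Let $\theta\in\Theta_j$. For each gadget point $p$, the value $\langle\theta,p\rangle$ is within $\eta s$ of the integer $\langle\omega_j,p\rangle\in[-s,s]$. Since $\nu_0$ is balanced, $\beta_g=0$ unless $t-\langle\theta,z_g\rangle$ is within $\eta s$ of an integer in $[-s,s]$. By (5), only $O(\eta s^2K)$ of the $\beta_g$ are nonzero.

The vector $(\beta_g)_g$ is determined by the intersection of a halfspace with the at most $sM^e$ points $z_g+p$. It therefore takes $M^{O(1)}$ values as $(\theta,t)$ varies. By Hoeffding's inequality and a union bound, with probability $1-o(1)$,
$$E:=\max_{\theta,t}\Big|\sum_g\epsilon_g\beta_g\Big|=O\Big(\sqrt{\eta s^4K\log M}\Big)=O\big(\Gamma\sqrt{\log M}/s\big)=o(\Gamma).$$
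Now also train on $\lceil E\rceil\le f$ anchors of each type. Then $c_j\ge E$, so $\sigma\ge0$ everywhere. The total amount of training is $f+3\lceil E\rceil\le f+\Gamma$. This proves part 1.

For the remaining steps, suppose that the gadget is not solvable and that $S$ is successful with $|S|\le f+4\Gamma$. We show that such a set exists only with probability $o(1)$.

**Step 3: A test that isolates one line at one site.** Let the coordinates of $\xi$ be independent, each a sum of $d$ independent uniform variables on $[-\eta/d,\eta/d]$. Put $\delta:=1/(16d)$. Let $\tau$ be the continuous function that equals $1$ on $[-\delta,\delta]$, vanishes outside $[-2\delta,2\delta]$ and is linear on the two remaining intervals. Define
$$\psi:=\nabla^d\tau,\qquad\text{where }(\nabla F)(x):=F(x)-F(x-4\delta).$$
Then $\psi=1$ on $[-\delta,\delta]$ and $\psi=0$ outside $(-\frac12,\frac12)$. Its right derivative $\psi'$ is a step function with integral zero that depends only on $d$.

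For every nonzero $q\in\mathbb R^e$ and every $x\in\mathbb R$,
$$|\mathbb E\,\psi(x+\langle\xi,q\rangle)|\le(\eta\|q\|_\infty)^{-d}.\tag{6}$$
To see this, condition on all coordinates of $\xi$ except one in which $|q_i|$ is largest. The expectation becomes a value of the convolution $\psi*\chi^{*d}=\tau*(\nabla\chi)^{*d}$, where $\chi$ is the uniform density on a centered interval of length $2\eta\|q\|_\infty/d$. We have $\|\tau\|_\infty=1$ and
$$\|\nabla\chi\|_1\le\frac{8\delta d}{2\eta\|q\|_\infty}\le\frac1{\eta\|q\|_\infty},$$
which gives (6).

For a site $g$, an index $j\in\{1,2,3\}$ and an integer $y\in[-s,s]$, let $\lambda(g,j,y)$ be the $\nu_S$-mass of the points $p$ of site $g$ with $\langle\omega_j,p-z_g\rangle=y$. Define the test
$$Y(g,j,y):=\sum_p\nu_S(p)\,\mathbb E\,\psi\big(\langle\omega_j+\xi,p-z_g\rangle-y\big),$$
where the sum runs over the support of $\nu_S$.

The points of site $g$ contribute exactly $\lambda(g,j,y)$, because $|\langle\xi,p-z_g\rangle|\le\eta s\le\delta$. A point $p$ of another site $g'$ has $\|p-z_g\|_\infty\ge R\|g-g'\|_\infty/2$. By (6) and $\eta R=s$, all other sites together contribute, in absolute value, at most
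$$s\sum_{g'\ne g}\big(s\|g-g'\|_\infty/2\big)^{-d}=O(s^{1-d}).$$
Here the sum over $\mathbb Z^e$ converges because $d=e+1$. For large $s$ we obtain
$$\|Y-\lambda\|_\infty\le1/10.\tag{7}$$

**Step 4: The tests have a short approximate description.** Put $W:=6eRM$. This value is admissible in Lemma 3.4, and $[-W,W]$ contains the support of each function $t\mapsto\psi'(t-\langle\theta,z_g\rangle-y)$. We use
$$\psi(x-x_0)=\int\mathbf 1\{x>t\}\,\psi'(t-x_0)\,dt,$$
together with (3) and $\int\psi'=0$. With $\theta=\omega_j+\xi$, this gives
$$Y(g,j,y)=-\mathbb E\int_{-W}^W\sigma(\theta,t)\,\psi'(t-\langle\theta,z_g\rangle-y)\,dt.\tag{8}$$

Let $\kappa(\theta,t)$ be the vector whose entry $(g,j,y)$ is $-\psi'(t-\langle\theta,z_g\rangle-y)$ if $\theta\in\Theta_j$, and zero otherwise. Let $\mathcal K$ consist of the zero vector and all $\kappa(\theta,t)$ with $(\theta,t)\in\Theta\times\mathbb R$. This set has three properties.

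- It depends only on the sites, and not on their states or on $S$.
- It has $M^{O(1)}$ elements, because $\kappa(\theta,t)$ is determined by $j$ and by the signs of $M^{O(1)}$ affine functions of $(\theta,t)\in\mathbb R^d$.
- Every element satisfies $\|\kappa\|_2^2=O(sK)$. Each site has at most one nonzero entry, which requires $|t-\langle\theta,z_g\rangle|\le s+1$, and (5) bounds the number of such sites.

By Lemma 3.4, the weights $\sigma$ in (8) are nonnegative almost everywhere, and their total mass over all $j$ is at most $\Lambda:=24W\Gamma$. Hence $Y/\Lambda$ is the mean of a probability distribution on $\mathcal K$.

Draw $J:=\lceil M^e/\sqrt s\rceil$ independent samples $\kappa_1,\dots,\kappa_J$ from this distribution, and set $\widetilde Y:=\frac\Lambda J\sum_i\kappa_i$. The expected value of $\|\widetilde Y-Y\|_2^2$ is $O(\Lambda^2sK/J)$. Since
$$\Lambda^2sK=O(R^2M^2K^2/s)=O(M^{2e}/s),$$
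some outcome satisfies
$$\|\widetilde Y-Y\|_2^2=O(M^e/\sqrt s).\tag{9}$$

Let $\mathcal Y$ be the set of all vectors $\frac\Lambda J\sum_{i=1}^J\kappa_i$ with $\kappa_i\in\mathcal K$. It does not depend on the states or on $S$, and
$$|\mathcal Y|\le|\mathcal K|^J=\exp\big(O(M^e\log M/\sqrt s)\big)=\exp(o(M^e)).$$

**Step 5: Random states have no such description.** Say that a vector *marks* site $g$ if one of its entries $(g,j,y)$ has absolute value at least $1/2$. It *errs* at $g$ if the site is empty and marked, or plain and unmarked.

A fixed vector errs at each site independently with probability exactly $1/3$. By Hoeffding's inequality, it errs at fewer than $M^e/6$ sites with probability at most $\exp(-M^e/18)$. Thus, with probability $1-o(1)$, every vector in $\mathcal Y$ errs at $M^e/6$ or more sites.

Now consider the vector $\widetilde Y\in\mathcal Y$ from (9). At an empty site, all entries of $\lambda$ are zero. At a plain site where no negative dataset was trained on, some entry of $\lambda$ is a nonzero integer, because the gadget is not solvable. By (7), an error at a site of either kind requires an entry with $|\widetilde Y-Y|\ge2/5$. By (9), this happens at $O(M^e/\sqrt s)$ sites. By Lemma 3.4, at most $8\Gamma$ sites have a negative dataset in $S$.

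So $\widetilde Y$ errs at only $o(M^e)$ sites. The set $S$ can therefore exist only on an event of probability $o(1)$, which proves part 2. ∎

### A.5 Proof of Theorem 4.3 and Corollary 4.5

The benchmark of Proposition 4.2 and the number $f$ can be computed in time $M^{O(1)}$. An estimate of $k_{\rm maj}$ with error at most $\Gamma$ decides solvability: it is at most $f+2\Gamma$ in the solvable case and exceeds $f+3\Gamma$ otherwise. The decision is correct with probability at least $2/3-o(1)$, which repetition amplifies.

Since $\alpha_d=(e-1)/(2e)$ and $\Gamma=M^{(e-1)/2}s^{-11/2}$, the bound $m\le4sM^e$ gives
$$m^{\alpha_d}\le2s^6\Gamma.\tag{10}$$

For part 1, take the gadgets of Lemma 3.3, with $s$ sufficiently large and polynomial in their size. Let $M=s^b$ with $b=\max\{18,\lceil7/\varepsilon\rceil\}$. Then $m^\varepsilon\ge s^7$, so (10) gives $m^{\alpha_d-\varepsilon}\le\Gamma$. The assumed algorithm would place an NP-hard problem in BPP.

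For part 2, suppose that an algorithm exists for every $c$. Given $0<\gamma<1/4$, take $M=2^{\lceil s^\gamma\rceil}$ and $c\ge7/\gamma$. Then $(\log m)^c\ge s^7$, so the error is again at most $\Gamma$. Solvability is decided in randomized time $2^{O(s^\gamma)}$. Since $\gamma$ is arbitrary and solvability is NP-hard, the stated inclusion follows.

For part 3, take the fractionally solvable but unsolvable gadget of Lemma 3.3. Let $s\to\infty$ and $M=2^{\lfloor s^{1/4}\rfloor}$. Both parts of Proposition 4.2 apply, so $k_{\rm maj}-k^*_{\rm maj}>3\Gamma$ with positive probability. As $\log m\ge2\log M\ge s^{1/4}$, inequality (10) gives $3\Gamma\ge m^{\alpha_d}/(\log m)^{24}$.

For the corollary, apply part 1 with a fixed $d$ such that $\alpha_d>1/2-\varepsilon$. The instances have $n=O(m^d)$. ∎

### A.6 Proof of Theorem 4.4

Keep one copy of each distinct set $L(A)$. An arrangement of $q$ hyperplanes through the origin of $\mathbb R^d$ has $O(q^e)$ faces. Hence there are $O(m^e)$ distinct sets, and any $q$ of them divide the datasets into $O(q^e)$ classes by membership.

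We use the following result (Chazelle and Welzl, 1989; in this form, Matoušek, 1999, Section 5.4). Suppose that any $q$ sets of a system divide its elements into $O(q^e)$ classes, where $e>1$. Then any even number $h$ of elements can be paired so that each set separates $O(h^{1-1/e})$ pairs. The pairing is found by iterated reweighting, in polynomial time from the incidence matrix.

Given a nonempty set $X$ of datasets, pair its elements in this way and give each pair opposite random signs. Give a leftover element the sign $-1$. The signs have a nonpositive sum. By Hoeffding's inequality, they can be chosen so that their sum over every $X\cap L(A)$ is $O(|X|^{\alpha_d}\sqrt{\log m})$ in absolute value. The method of conditional expectations finds such signs in polynomial time.

**Rounding.** Let $x$ be an optimal fractional solution, of value $k^*=k^*_{\rm maj}$. Round its entries down to multiples of $2^{-I}$, where $I=\lceil\log m\rceil$. Each constraint loses at most one.

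For $i=I,\dots,1$, let $X_i$ contain the datasets whose current entry is an odd multiple of $2^{-i}$. Choose signs on $X_i$ as above, and add $2^{-i}$ times its sign to each entry. The entries stay in $[0,1]$ and become multiples of $2^{-i+1}$. Their sum never increases, so $|X_i|\le2^ik^*$. We end with a set $S$ of size at most $k^*$ that violates each constraint by at most
$$E=1+\sum_{i\ge1}2^{-i}\,O\big((2^ik^*)^{\alpha_d}\sqrt{\log m}\big)=O\big((k^*)^{\alpha_d}\sqrt{\log m}+1\big).$$

**Repair.** Give each violated constraint the weight $2^{|L(A)\setminus S|-\lfloor m/2\rfloor}$, and let $\Phi$ be the total weight. Initially $\Phi=O(m^e2^E)$.

A violated constraint has $|L(A)\setminus S|>m/2$. By averaging, some dataset outside $S$ belongs to violated constraints of total weight at least $\Phi/2$. Adding it to $S$ reduces $\Phi$ by at least a quarter. After $O(E+\log m)$ additions, $\Phi<1$ and no constraint is violated. This proves the first bound.

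For an arbitrary benchmark, use any pairing. The signed sums are then $O(\sqrt{|X|\log n})$ in absolute value, and initially $\Phi\le n2^E$. The same two steps give the second bound. ∎
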